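# Sharp Limits on Improving the Convergence Condition of the MMS Iteration Method for Horizontal LCP of H₊-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wu (Mathematics 11 (2023), 1842) proved that the modulus-based matrix splitting (MMS) method for the horizontal linear complementarity problem with H₊-matrices $A,B$ converges when its parameter matrix satisfies a lower bound. We determine how far this bound can be lowered. Over all the matrices $B$ and splittings that their theorem allows, it cannot be lowered for any $A$: whenever it fails, one of them gives an orbit of period two. For symmetric $A$ we then remove each of these two sources of generality. If the splitting may be chosen, $A$ is irreducible and $n\ge3$, the true threshold is a max-cut type spectral radius, up to a factor $(n-1)/(n-2)$, and the gain is at most $2(n-1)/(n-2)$. If $B$ is fixed and all H-compatible splittings are kept, the gain is at most $2$. The constant $2$ is sharp in both cases. The new spectral radius can be approximated within the ratio $0.878$ by semidefinite programming, and is NP-hard to approximate within $0.996$.

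**Keywords:** horizontal linear complementarity problem; H₊-matrix; MMS iteration method; necessary condition; maximum cut

**MSC:** 65F10; 90C33; 68Q17

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$

It reduces to the classical LCP when one of the two matrices is the identity.

Bai [1] introduced the MMS method for the LCP, and Mezzadri and Galligani [2] extended it to (1). Much subsequent work enlarges the set of parameters for which convergence is proved. See [3,4] and the review [5] for the LCP, and Zheng and Vong [6] and Li and Wu [7] for the HLCP.

**The MMS method [2,6].** Choose a positive diagonal matrix $\Omega$, a number $r>0$, and splittings $A=M_A-N_A$ and $B=M_B-N_B$ such that $M=M_A+M_B\Omega$ is nonsingular. From any $x^{(0)}$, compute

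$$Mx^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+rq, \tag{2}$$

and put $z^{(k)}=(|x^{(k)}|+x^{(k)})/r$ and $w^{(k)}=\Omega(|x^{(k)}|-x^{(k)})/r$.

The fixed points of (2) correspond bijectively to the solutions of (1). We call the method *convergent* if, for every $q$, the iterates converge to a limit that does not depend on $x^{(0)}$.

We need some notation. For a square matrix $X$, let $D_X$ be its diagonal part, $X^\circ=X-D_X$, and $\langle X\rangle=|D_X|-|X^\circ|$. The positive part $X_+$ and the product $\Theta\circ X$ are taken entrywise, and $e$ is the vector of ones. A *signature* is a diagonal matrix with diagonal entries $\pm1$.

A *Z-matrix* has nonpositive off-diagonal entries. An *M-matrix* is a nonsingular Z-matrix with nonnegative inverse. The matrix $X$ is an *H₊-matrix* if its diagonal is positive and $\langle X\rangle$ is an M-matrix. A splitting $X=M_X-N_X$ is an *H-splitting* if $\langle M_X\rangle-|N_X|$ is an M-matrix, and is *H-compatible* if this matrix equals $\langle X\rangle$.

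Throughout, $A$ is an H₊-matrix, $D_B$ and $\Omega$ are prescribed positive diagonal matrices, and

$$G=B\Omega,\qquad W=D_B\Omega,\qquad w_{jj}<a_{jj}\ \text{ for all } j .$$

We call $B$ *admissible* if it is an H₊-matrix with diagonal part $D_B$, and $G^\circ=\Theta\circ A^\circ$ for some $\Theta\in[0,1]^{n\times n}$. This is the sign and domination hypothesis of [6,7].

**Theorem 1** ([7, Theorem 2(b)]). *Let $B$ be admissible, let $A=M_A-N_A$ be an H-splitting, let $B=M_B-N_B$ be H-compatible, and let $M$ be an H₊-matrix. Put $K=\langle M_A\rangle-|N_A|$. The MMS method is convergent if*

$$Y:=W+\tfrac12(K-|A|)\ \text{ is an M-matrix}. \tag{3}$$

In [7], condition (3) appears as $Yd>0$ for a positive vector $d$ (inequality (7) there). The accompanying requirement $\langle M\rangle d>0$ is automatic, since $\langle M\rangle\ge K+\langle B\rangle\Omega\ge2Y$.

Condition (3) is a lower bound on $\Omega$. It comes from replacing the iteration by a nonnegative majorant, which discards the signs of $A$, so one might expect room for improvement. The purpose of this paper is to measure that room.

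Theorem 2 shows that there is none, for any $A$, at the generality of Theorem 1. Theorems 3 and 4 show that, for symmetric $A$, choosing the splitting or fixing $B$ gains at most about a factor of two. They also give new convergence conditions that attain this factor asymptotically. Theorem 5 treats the cost of checking these conditions.

The closest classical converse is Varga's characterization of H-matrices by convergence over a whole equimodular class [8]. There the signs of the matrix vary, whereas here $A$ stays fixed. Spectral-norm conditions for individual MMS splittings appear in [1,2]. Maximum cut has been connected with the nonsingularity of interval matrices [9] and with the handicap of an LCP [10]. We know of no earlier proof that (3) is necessary, nor of a determination of how far it can be lowered.

## 2. Sharp Limits of the Convergence Condition

We begin with the two matrices used in [7] to motivate Theorem 1:

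$$A=\begin{pmatrix}6&2\\2&6\end{pmatrix},\qquad B=\begin{pmatrix}6&1\\3&6\end{pmatrix}.$$

Take $M_B=6I$, $\Omega=kI$, and

$$M_A=\begin{pmatrix}6&0\\-3/2&6\end{pmatrix},\qquad\text{so that}\qquad K=\begin{pmatrix}6&-2\\-5&6\end{pmatrix}.$$

The splitting in [7] has $7/2$ in place of $-3/2$ and gives the same $K$. Condition (3) reads $k>\sqrt7/6$.

All column representatives of $(A,B)$ have positive determinant, so (1) is uniquely solvable for every $q$ [11]. Yet for $k=1/3$, $r=1$ and $q=(68,107)^T$, iteration (2) alternates between $(-3,0)^T$ and $(7,16)^T$. We shall see that such a cycle can be produced whenever (3) fails.

### 2.1. The condition is necessary for every A

We use three standard facts [12].

* **(F1)** A Z-matrix that is entrywise at least an M-matrix is an M-matrix. A block triangular Z-matrix is an M-matrix exactly when its diagonal blocks are.
* **(F2)** If a segment of Z-matrices starts at an M-matrix and contains a matrix that is not one, then there is a first such matrix, and it is singular.
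* **(F3)** If $X$ is irreducible and is a limit of M-matrices, then every Z-matrix $X'\ge X$ with $X'\ne X$ is an M-matrix.

For a diagonal matrix $\Lambda$ with entries in $[0,1]$, put $C_\Lambda=A\Lambda+G(I-\Lambda)$. Parts (a) and (c) of the next lemma are standard; compare [11,13].

**Lemma 1.**

*(a) If some $C_\Lambda$ is singular, then (1) has two distinct solutions for some $q$.*

*(b) If some $M-C_\Lambda$ is singular, then (2) has an orbit of period two for some $q$.*

*(c) If, in one operator norm, $\|I-2M^{-1}C_\Lambda\|<1$ for all diagonal $\Lambda$ with entries in $\{0,1\}$, then the method is convergent.*

**Proof.** Let $F(x)=Ax_++G(x-x_+)$. Then (2) is the iteration of

$$\Phi(x)=x+M^{-1}(rq-2F(x)).$$

For any $x,y$ there is a $\Lambda$ with $y_+-x_+=\Lambda(y-x)$, and then

$$F(y)-F(x)=C_\Lambda(y-x). \tag{4}$$

Every $\Lambda$ is a convex combination of diagonal matrices with entries in $\{0,1\}$. Hence the hypothesis of (c) makes $\Phi$ a contraction.

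Conversely, let $\Lambda$ and $h\neq0$ be given. Put $x_j=-(1-\lambda_j)h_j$ if $h_j\ge0$, and $x_j=-\lambda_jh_j$ otherwise. With $y=x+h$ we have $y_+-x_+=\Lambda h$, so (4) holds.

If $C_\Lambda h=0$, choose $rq=2F(x)$. Then $x$ and $y$ are both fixed points. If $(M-C_\Lambda)h=0$, choose $rq=F(x)+F(y)$. Since $F(y)-F(x)=M(y-x)$, we obtain $\Phi(x)=y$ and $\Phi(y)=x$. □

Every H-splitting has $K\le\langle A\rangle$. The next theorem fixes all the data on which (3) depends.

**Theorem 2.** *Fix $A$, $D_B$, $\Omega$ and an M-matrix $K\le\langle A\rangle$. If (3) fails, then there are an admissible $B$, an H-compatible splitting of $B$, a splitting of $A$ with $\langle M_A\rangle-|N_A|=K$, and a vector $q$, such that $M$ is an H₊-matrix and (2) has an orbit of period two.*

*Thus, for these data, (3) is necessary and sufficient for the conclusion of Theorem 1 to hold for all the matrices $B$ and splittings that it allows.*

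**Proof.** Put $\Delta=\frac12(\langle A\rangle-K)\ge0$, so that $Y=W-|A^\circ|-\Delta$. By (F1), some irreducible diagonal block $Y_{JJ}$ in the Frobenius normal form of $Y$ is not an M-matrix. Blocks of order one are allowed.

Choose a signature $S$ such that $(SAS)_{JJ}$ has a positive off-diagonal entry, unless $A_{JJ}$ is diagonal. Write $SA^\circ S=U-L$, where $U,L\ge0$ have disjoint supports. Let $L'$ agree with $L$ on $J\times J$ and vanish elsewhere. For $t\in[0,1]$, define

$$\hat M=D_A-L-\Delta,\qquad M_A=S\hat MS,\qquad G=S(W-tL')S,\qquad M_B=B=G\Omega^{-1}.$$

The Z-matrix $\hat M\ge K$ is an M-matrix, and $SN_AS=-U-\Delta$. Hence

$$\langle M_A\rangle-|N_A|=D_A-L-U-2\Delta=K.$$

The splitting of $B$ has $N_B=0$ and is H-compatible. Each off-diagonal entry of $G$ is $0$ or $ta_{ij}$. Moreover,

$$S(M-G)S=\hat M,\qquad S(M-A)S=Y_t:=W-tL'-U-\Delta .$$

Put $R_t=\hat M+Y_t$. Then

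$$SGS=Y_t+U+\Delta,\qquad SMS=R_t+U+\Delta. \tag{5}$$

All the matrices $\hat M$, $Y_t$, $R_t$, $SGS$ and $SMS$ are Z-matrices with the block triangular form of $Y$. Only their $J\times J$ blocks depend on $t$.

Since $(Y_1)_{JJ}=Y_{JJ}$, there is a least $t\in[0,1]$ at which $(Y_t)_{JJ}$ or $(R_t)_{JJ}$ is not an M-matrix. Fix this $t$. We claim that $SGS$ and $SMS$ are M-matrices.

If $t=0$, they equal $W$ and $\hat M+W$, and the claim holds. If $t>0$, only their $J\times J$ blocks need checking. In this case $L'\ne0$, so $U_{JJ}\ne0$ by the choice of $S$. The blocks $(Y_t)_{JJ}$ and $(R_t)_{JJ}$ have the off-diagonal pattern of $Y_{JJ}$, so they are irreducible. By the minimality of $t$, they are limits of M-matrices. The claim now follows from (5) and (F3).

Thus $B$ is admissible and $M$ is an H₊-matrix. Finally, consider the segment of Z-matrices

$$S(M-C_{\lambda I})S=(1-\lambda)\hat M+\lambda Y_t,\qquad 0\le\lambda\le1.$$

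It starts at an M-matrix and contains both $Y_t$ and $R_t/2$, one of which is not an M-matrix. By (F2) it contains a singular matrix, and Lemma 1(b) applies. □

### 2.2. Choosing the splitting

By Theorem 2, an improvement must use more information about the splitting or about $B$. From now on $A$ is symmetric.

For a symmetric matrix $X$ with zero diagonal, define

$$\sigma(X)=\max_{\|x\|_2=1}\sum_{i,j}(x_iX_{ij}x_j)_+=\max_{S\ \text{signature}}\rho\big((SXS)_+\big).$$

The two expressions agree, as one sees by writing $x=S|x|$. When $X\le0$, this is the largest spectral radius of a cut in the graph with weights $|X|$.

The average of $(SXS)_+$ over all signatures is $|X|/2$. By the convexity and monotonicity of the spectral norm on nonnegative matrices,

$$\tfrac12\rho(|X|)\le\sigma(X)\le\rho(|X|). \tag{6}$$

For every $\Theta\in[0,1]^{n\times n}$, symmetric or not, the definition gives

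$$-\sigma(-X)\|x\|_2^2\le x^T(\Theta\circ X)x\le\sigma(X)\|x\|_2^2. \tag{7}$$

We put

$$P=W^{-1/2}A^\circ W^{-1/2},\qquad \rho_0=\rho(|P|),\qquad \sigma_\pm=\sigma(\pm P).$$

Condition (3) implies $\rho_0<1$, and is equivalent to it when the splitting of $A$ is H-compatible.

**Theorem 3.** *Let $A$ be symmetric.*

*(a) Suppose $\sigma_-<1$. Put $\ell=\|W^{-1/2}|A|W^{-1/2}\|_2$ and $\gamma=2\ell^2/(1-\sigma_-)$. For every admissible $B$, the splittings with $M_A=(\gamma-1)W$ and $M_B=D_B$ are H-compatible, and the MMS method is convergent. Its contraction factor in the norm $\|W^{1/2}x\|_2$ is at most $\sqrt{1-(1-\sigma_-)^2/\ell^2}$.*

*(b) Suppose $A$ is irreducible, $n\ge3$ and $\sigma_->(n-1)/(n-2)$. Then, for some admissible $B$ and some $q$, problem (1) has two distinct solutions. For this $B$, no choice of splittings makes the method convergent.*

**Proof.** (a) Since $\ell\ge\max_j a_{jj}/w_{jj}>1$, we have $\gamma-1\ge\ell$. Therefore $M_A\ge D_A$, and both splittings are H-compatible. Also $M=\gamma W$.

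Let $\tilde C=W^{-1/2}C_\Lambda W^{-1/2}$. Its diagonal entries are at least $1$, its off-diagonal part has the form $\Theta\circ P$, and $\|\tilde C\|_2\le\ell$. For a unit vector $x$, (7) gives $x^T\tilde Cx\ge1-\sigma_-$. Hence

$$\Big\|x-\frac2\gamma\tilde Cx\Big\|_2^2\le1-\frac{4(1-\sigma_-)}{\gamma}+\frac{4\ell^2}{\gamma^2}=1-\frac{(1-\sigma_-)^2}{\ell^2}.$$

Lemma 1(c) applies.

(b) Multiplying $A$ and $G$ on both sides by $SW^{-1/2}$ preserves admissibility and the singularity of $C_\Lambda$. We may therefore assume that $W=I$, and that $L=(-A^\circ)_+$ has spectral radius $\sigma_-$.

Let $p$ be a unit Perron vector of $L$, and choose $j$ with $p_j^2\le1/n$. After deleting the index $j$ from both $L$ and $p$, the Rayleigh quotient is

$$\sigma_-\frac{1-2p_j^2}{1-p_j^2}\ge\sigma_-\frac{n-2}{n-1}>1.$$

So there is a proper index set $J$ such that $L_{JJ}$ is irreducible and $\rho(L_{JJ})>1$. As $A$ is irreducible, there is an index $k\notin J$ for which the column $a=A_{Jk}$ is nonzero.

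The set $\{v>0:L_{JJ}v>v\}$ is open and nonempty, so it contains a vector $v$ with $v^Ta\ne0$. Choose $i\in J$ with $a_i\,v^Ta>0$, and put

$$Q=L_{JJ}\operatorname{diag}\big(v_l/(L_{JJ}v)_l\big).$$

Then $0\le Q\le L_{JJ}$, the matrix $Q$ is irreducible, and $v^TQ=v^T$. Thus $\rho(Q)=1$. Let $u>0$ be a right Perron vector of $Q$.

For $0<t<1$, let $G$ equal the identity except that

$$G_{JJ}=I-tQ,\qquad g_{ki}=a_{ki}=a_i .$$

This matrix is block triangular with M-matrices as diagonal blocks. It therefore defines an admissible $B$, and $\det G>0$. Replacing column $k$ of $G$ by column $k$ of $A$ gives the determinant

$$\det(I-tQ)\,\big(a_{kk}-a_i\,[(I-tQ)^{-1}a]_i\big).$$

As $t\uparrow1$, we have $(1-t)(I-tQ)^{-1}\to uv^T/(v^Tu)$. Since $a_iu_i\,v^Ta>0$, the determinant is negative for $t$ near $1$. By continuity in $\Lambda$, some $C_\Lambda$ is singular, and Lemma 1(a) applies. □

Part (b) needs symmetry. Let $A=aI+\Pi$, where $a>1$ and $\Pi$ is a cyclic permutation matrix of order three. Then $\det C_\Lambda>0$ for all admissible $B$ and all $\Lambda$, however small $W$ is.

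### 2.3. Fixing the matrix B

We now fix $B$ and ask for convergence under all H-compatible splittings. The relevant quantity becomes $\sigma_+$. Put $\eta=\max_j w_{jj}/a_{jj}$.

**Theorem 4.** *Let $A$ be symmetric.*

*(a) If $\sigma_+\ge1$, then for every admissible $B$ there are H-compatible splittings of $A$ and $B$, and a vector $q$, for which (2) has an orbit of period two.*

*(b) If $B$ is diagonal and*

$$\sigma_++\eta\rho_0(1+\rho_0)<1, \tag{8}$$

*then the MMS method is convergent for all H-compatible splittings of $A$ and $B$.*

**Proof.** (a) Choose $S$ with $\rho((SPS)_+)\ge1$, and write $SA^\circ S=U-L$ with $U,L\ge0$ of disjoint supports. Take $M_A=S(D_A-L)S$ and $M_B=D_B$. These splittings are H-compatible, and $M$ is an H₊-matrix.

The Z-matrix $S(M-A)S=W-U$ is not an M-matrix. On the other hand,

$$S(M-G)S=D_A-(ee^T-\Theta)\circ L-\Theta\circ U$$

is a Z-matrix that is at least $\langle A\rangle$, so it is an M-matrix. Apply (F2) to the segment between them, and then Lemma 1(b).

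(b) After multiplying $A$, $G$ and $M$ on both sides by $W^{-1/2}$, we may assume that $G=W=I$ and $A=\operatorname{diag}(a_j)+P$, with $a_j\ge1/\eta>1$. H-compatibility forces

$$M=\operatorname{diag}(a_j+1+\varepsilon_j)+\Theta\circ P,\qquad \varepsilon_j\ge0,\quad\Theta\in[0,1]^{n\times n}.$$

This is an H₊-matrix. Put $\Gamma=\operatorname{diag}(1/(a_j+\varepsilon_j))$.

Let $\Lambda$ have diagonal entries in $\{0,1\}$, and put $C=C_\Lambda$ and $T=I-2M^{-1}C$. Expanding gives

$$x^TM(\Gamma-T\Gamma T^T)M^Tx=4\sum_js_j,\qquad s_j=\frac{(C^Tx)_j\,((M-C)^Tx)_j}{a_j+\varepsilon_j}. \tag{9}$$

Put $p=Px$, $u=(\Theta\circ P)^Tx$, $v=p-u$ and $h=|P||x|$. Each of $|p_j|$, $|u_j|$ and $|v_j|$ is at most $h_j$.

If $\lambda_j=0$, then

$$s_j=x_j^2+\frac{x_ju_j}{a_j+\varepsilon_j}\ge x_j^2-\eta|x_j|h_j .$$

If $\lambda_j=1$, put $\beta_j=a_j/(a_j+\varepsilon_j)\in(0,1]$. Since $\beta_j(1+\varepsilon_j)=1+(a_j-1)(1-\beta_j)$,

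$$\begin{aligned}
s_j&=\beta_j\Big(x_j+\frac{p_j}{a_j}\Big)\big((1+\varepsilon_j)x_j-v_j\big)\\
&=\Big(x_j+\frac{p_j}{a_j}\Big)(x_j-\beta_jv_j)+(a_j-1)(1-\beta_j)\,x_j\Big(x_j+\frac{p_j}{a_j}\Big).
\end{aligned}$$

The first term is at least $x_j^2-\beta_jx_jv_j-\eta|x_j|h_j-\beta_j\eta h_j^2$. Because $x_j(x_j+c)\ge-c^2/4$ for all $c$, the second is at least $-(1-\beta_j)\eta h_j^2$. In both cases, therefore,

$$s_j\ge x_j^2-\lambda_j\beta_jx_jv_j-\eta(|x_j|h_j+h_j^2).$$

Now $\sum_j\lambda_j\beta_jx_jv_j=x^T(\Theta'\circ P)x$, where $\theta'_{ij}=\lambda_j\beta_j(1-\theta_{ij})\in[0,1]$. By (7),

$$\sum_js_j\ge\big(1-\sigma_+-\eta\rho_0-\eta\rho_0^2\big)\|x\|_2^2 .$$

By (8) and (9), the matrix $\Gamma-T\Gamma T^T$ is positive definite. Equivalently, $\|\Gamma^{-1/2}T\Gamma^{1/2}\|_2<1$. Since $\Gamma$ does not depend on $\Lambda$, Lemma 1(c) applies. □

By (6), $\sigma_+<1$ implies $\rho_0<2$. So for diagonal $B$, which includes the classical LCP, the exact threshold for $\sigma_+$ lies between $1-6\eta$ and $1$.

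We can now compare these results with Theorem 1 along a ray of parameters.

**Corollary 1.** *Let $A$ be symmetric and not diagonal, and let $\Omega=\omega\Omega_0$. Define $\omega_0$ by $\rho_0=\omega_0/\omega$, so that Theorem 1 requires $\omega>\omega_0$.*

*(a) Let $A$ be irreducible and $n\ge3$. If $\omega<\frac{n-2}{2(n-1)}\omega_0$, then for some admissible $B$ no splittings give a convergent method. If $A$ is also an M-matrix, this holds for $\omega<\frac{n-2}{n-1}\omega_0$.*

*(b) If $\omega\le\omega_0/2$, then for every admissible $B$ some H-compatible splittings give a method that is not convergent.*

*(c) The factor $2$ in the denominators of (a) and (b) cannot be replaced by a smaller constant.*

**Proof.** Parts (a) and (b) follow from (6) and Theorems 3(b) and 4(a). For an M-matrix, use $\sigma_-=\rho_0$. Part (c) follows from Example 1 below. □

### 2.4. Checking the condition

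One motivation in [7] was to make the convergence condition easier to check. The numbers $\sigma_\pm$ are maxima over $2^n$ signatures, but they have a tractable upper bound. Define

$$\tau(X)=\max\Big\{\tfrac12\operatorname{tr}(XV+|X|V'):\ V,V'\succeq0,\ D_V=D_{V'},\ \operatorname{tr}V=1\Big\}.$$

This semidefinite program can be solved to any prescribed accuracy in polynomial time.

For the hardness result we use a theorem of Guruswami [14]; see also [15, Theorem 3.1]. Given $m$ four-element subsets of $\{1,\dots,n\}$, it is NP-hard to distinguish the following two cases:

* some $s\in\{\pm1\}^n$ has sum zero on every subset;
* every $s\in\{\pm1\}^n$ has nonzero sum on at least $m/13$ subsets.

The use of this problem to obtain a gap for a matrix norm follows [15]. The rounding in part (a) below is that of Goemans and Williamson [16].

**Theorem 5.**

*(a) For every symmetric $X$ with zero diagonal,*

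$$0.878\,\tau(X)\le\sigma(X)\le\tau(X)\le\rho(|X|).$$

*(b) For rational $W$ and rational symmetric irreducible H₊-matrices $A$ with $\eta\le10^{-4}$, it is NP-hard to distinguish $\sigma_-\le0.996$ from $\sigma_->(n-1)/(n-2)$. The same holds for $\sigma_+$.*

**Proof.** (a) Taking $V=xx^T$ and $V'=|x||x|^T$ gives $\sigma\le\tau$. The bound $\tau\le\rho(|X|)$ follows from $\|X\|_2\le\rho(|X|)$.

For an optimal pair, write $V_{ij}=y_iy_j\cos\varphi_{ij}$, where $y\ge0$, $\|y\|_2=1$, and $\varphi_{ij}$ is the angle between unit vectors $v_i$ and $v_j$. Then $V'_{ij}\le y_iy_j$. Let $x_i=y_i\operatorname{sign}(g^Tv_i)$, where $g$ is a standard Gaussian vector.

The two signs for $i$ and $j$ differ with probability $\varphi_{ij}/\pi$. Apply the inequality $\varphi/\pi\ge0.878(1-\cos\varphi)/2$ of [16] to $\varphi_{ij}$ if $X_{ij}<0$, and to $\pi-\varphi_{ij}$ if $X_{ij}>0$. This gives

$$\mathbb E\,(x_iX_{ij}x_j)_+\ge\tfrac{0.878}{2}\big(|X_{ij}|y_iy_j+X_{ij}V_{ij}\big).$$

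Summing over $i,j$ proves $\sigma\ge0.878\,\tau$.

(b) Take an instance of Guruswami's problem. We may assume that every element occurs in a subset and that $n\ge2002$. Let $E$ be its $m\times n$ incidence matrix, and put

$$\mu=\frac{E^Te}{4m},\qquad D=\operatorname{diag}(\mu),\qquad R=\mu\mu^T+\frac{E^TE}{16m},\qquad N(x)=\frac{\|Ex\|_2^2}{16m}.$$

Then $e^T\mu=1$, all entries of $R$ are positive, and $Re=2\mu$. The Cauchy–Schwarz inequality gives $N(x)\le x^TDx$.

Let $\kappa=1999/2000$, $W=\kappa D$ and $A=10^4D+R^\circ$. This $A$ is symmetric, irreducible and strictly diagonally dominant, and $\eta\le10^{-4}$. Moreover, $\kappa\sigma_-$ is the maximum, over $x^TDx=1$, of

$$f(x)=\tfrac12\big(|x|^TR|x|-x^TRx\big)=\tfrac12\big((\mu^T|x|)^2+N(|x|)-(\mu^Tx)^2-N(x)\big).$$

In the first case, some sign vector has $Es=0$. Then $\mu^Ts=0$ and $f(s)=1$. Hence $\sigma_-\ge2000/1999>(n-1)/(n-2)$.

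In the second case, $N(s)\ge1/52$ for every sign vector $s$. Given $x$ with $x^TDx=1$, choose $s$ with $x_i=s_i|x_i|$, and put

$$c=\mu^T|x|,\qquad\delta=1-c^2+N(x).$$

Then $f(x)\le1-\delta/2$ and $(x-cs)^TD(x-cs)=1-c^2$. Consequently,

$$\frac{1-\delta}{52}\le c^2N(s)\le2N(x)+2N(x-cs)\le2\delta .$$

Thus $\delta\ge1/105$, and $\sigma_-\le209/(210\kappa)<0.996$.

For $\sigma_+$, use $A=10^4D-R^\circ$. □

By part (a), one may replace $\sigma_\pm$ by $\tau(\pm P)$ in the hypotheses of Theorems 3(a) and 4(b), and in the definition of $\gamma$. The test $\tau(-P)<1$ accepts everything that $\rho_0<1$ accepts, and also all data with $\sigma_-<0.878$.

By part (b) and Theorem 3, unless P = NP, no polynomial-time sufficient condition for convergent splittings to exist for every admissible $B$ accepts all data with $\sigma_-\le0.996$. Likewise, by Theorem 4, none for convergence under all H-compatible splittings with diagonal $B$ accepts all data with $\sigma_+\le0.996$ and $\eta\le10^{-4}$.

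## 3. Examples

The following examples are evaluated exactly.

**Example 1.** Let $n\ge6$ be even, $a>n-1$, $D_B=I$ and $\Omega=\omega I$ with $\omega<a$. Consider

$$A_\pm=aI\pm(ee^T-I).$$

For both matrices, $\rho_0=(n-1)/\omega$, so Theorem 1 requires $\omega>n-1$. A cut of the complete graph with parts of sizes $k$ and $n-k$ has spectral radius $\sqrt{k(n-k)}$. This gives Table 1.

**Table 1.** The three spectral quantities in Example 1.

| | $\omega\rho_0$ | $\omega\sigma_-$ | $\omega\sigma_+$ |
|---|---|---|---|
| $A_+$ | $n-1$ | $n/2$ | $n-1$ |
| $A_-$ | $n-1$ | $n-1$ | $n/2$ |

For $A_+$, Theorem 3(a) gives a convergent method for every admissible $B$ as soon as $\omega>n/2$. For $A_-$ and $B=I$, each fixed $\omega>n/2$ satisfies (8) when $a$ is large, so all H-compatible splittings converge. Since $(n-1)/(n/2)\to2$, this proves Corollary 1(c).

Now let $n/2<\omega<n-2$. The first conclusion fails for $A_-$ by Theorem 3(b), and the second fails for $A_+$ by Theorem 4(a). As $|A_+|=|A_-|$, neither conclusion can follow from a condition that sees $A$ only through the moduli of its entries.

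**Example 2.** The test problem in [7] has order $n=m^2$. With $S_m=\operatorname{tridiag}(-1,4,-1)$, its matrices are

$$A=\operatorname{blktridiag}(-I,S_m,-I)+4I,\qquad B=I\otimes S_m .$$

Let $m\ge2$ and $\Omega=\omega I$. This $B$ is admissible exactly when $\omega\le1$, and we restrict attention to that range. The grid is bipartite, so

$$\rho_0=\sigma_\pm=\frac1\omega\cos\frac{\pi}{m+1}.$$

For the checkerboard signature, the splitting in the proof of Theorem 4(a) is the Jacobi splitting. Together with Theorem 1, this shows that the modulus-based Jacobi method is convergent if and only if $\omega>\cos(\pi/(m+1))$.

Since $A$ is an irreducible M-matrix, Corollary 1(a) also applies. For $m=100$, no choice of splittings lowers this threshold by more than $0.011\%$ for all admissible $B$.

## 4. Conclusions

The lower bound of Li and Wu is exact for every H₊-matrix $A$ at the generality in which it is stated. For symmetric $A$, choosing the splitting (with $A$ irreducible and $n\ge3$) gains at most a factor $2(n-1)/(n-2)$, and fixing $B$ gains at most a factor $2$. The constant $2$ is sharp in both settings, and the gain is governed by the signed spectral radii $\sigma_-$ and $\sigma_+$.

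Two gaps remain. For fixed $B$, our upper and lower bounds meet only when $B$ is diagonal and $\eta\to0$. The best polynomial-time approximation ratio for $\sigma$ is located only between $0.878$ and $0.996$, assuming P ≠ NP.
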